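# The Price of Latency in Contextual Bandits: Tight Bounds from Sidon Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much action latency can increase the minimax regret of a contextual bandit. Suppose each round offers at most $n$ arms, of which at most $m$ may be selected, and let $h=\min\{m,\lfloor n/2\rfloor\}$. Among convex or star-shaped regressor classes with regret at most $R$ under unit latency, the largest regret under latencies in $[1,L]$ is
$$\tilde\Theta\Big(R+\min\Big\{(L-1)T,\ T^{\frac{h+1}{2h+1}}+\sqrt{LT}\Big\}\Big).$$
The exponent is attained by a class built from Sidon sets. This class has zero regret on every unit-latency problem, yet it is hard under the latency model of a cryo-electron microscope. For arbitrary classes, single-arm selection and $L\ge2$, the answer is $\tilde\Theta(\sqrt{RT}+T^{2/3}+\sqrt{LT})$. The upper bounds come from an algorithm whose regret does not involve the eluder dimension.

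## 1 Introduction

In many automated experiments the scarce resource is instrument time, and different actions consume different amounts of it. Wei, Tewari and Cianfrocco (2024) model this as a latency-aware contextual bandit, with cryo-electron microscopy (cryo-EM) as the main application. Their algorithm, COAF, learns the mean reward function together with the optimal reward rate. For a general regressor class its regret is $\tilde O(\sqrt{d_E\,T\log N})$, where $d_E$ is the eluder dimension and $N$ is a covering number. This is also the usual guarantee for optimistic algorithms without latency.

The agreement suggests a stronger statement: for every class, latency should add only about $\sqrt T$ to the minimax regret, which is the cost of learning one more scalar. We show that this statement is false and find the correct one. Our contributions are as follows.

- We construct a convex class with zero regret under unit latency and regret $\Omega(T^{(h+1)/(2h+1)})$ under latencies in $[1,2]$. The separation persists when the arrival distribution is known and the latency has the cryo-EM form.
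- We prove that no star-shaped class has a larger separation, and we determine the dependence on the latency range. For arbitrary classes we bound the regret by a second formula, which is tight for single-arm selection.
- We remove the eluder dimension from the guarantee of COAF. We also reduce the dependence on the latency ratio $L$ to an additive $\sqrt{LT}$.

## 2 Related Works

Reward per unit time has been studied for finitely many contexts by György et al. (2007) and Xu et al. (2024). For known rewards, Neely (2021) analyzes a Robbins–Monro rule and proves matching bounds of order $\sqrt T$. Our Lemma 11 adapts his two-type example. The closest lower bound is due to Boursier et al. (2021), who obtain nonparametric rates for accepting tasks whose reward is a Hölder function of their duration. For bandits with knapsacks, Han et al. (2023) transfer lower bounds from the unconstrained problem. We ask instead how far one class can be harder with latency than without it.

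Without latency, regression-based algorithms avoid the eluder dimension (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022). Our arm selection rule is assembled from their tools. It aggregates over empirical covers as in Foster and Rakhlin (2020). It explores with a log-barrier, which descends from Abe and Long (1999) and Foster et al. (2020) and was developed for semi-bandits by Qin and Zhang (2026). Foster and Rakhlin (2020) also derive lower bounds from fat-shattering, after enlarging the class. Our comparison needs a lower bound for the given class, and Sidon sets are the obstruction to such a bound.

Our entropy estimate localizes the counting argument of Alon et al. (1997). Our non-convex example uses the hidden-spike idea from apple tasting (Helmbold et al., 2000; Raman et al., 2024).

## 3 Problem Settings

### 3.1 Latency-Aware Contextual Bandits

We use the model of Wei et al. (2024) and measure time in units of the minimum latency. Fix integers $n\ge2$ and $1\le m\le n$. Round $j$ proceeds as follows.

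- The learner sees a *decision set* $z_j=(\mathbb X_j,\mathbb A_j,l_j)$, drawn from an unknown distribution $P_{\rm env}$ independently of the past. Here $\mathbb X_j$ lists at most $n$ features $x_{j,i}\in\Omega$, possibly repeated. The family $\mathbb A_j$ is nonempty and consists of sets of at most $m$ arms, and $l_j:\mathbb A_j\to[1,L]$.
- The learner selects $A_j\in\mathbb A_j$ and spends time $l_j(A_j)$.
- For each $i\in A_j$ it earns and observes $y_{j,i}=\psi_*(x_{j,i})+\epsilon_{j,i}$.

**Assumption 1.** The function $\psi_*$ belongs to a known class $\mathcal F\subseteq[-1,1]^\Omega$.

**Assumption 2.** Given the past, $z_j$ and $A_j$, the noise satisfies $\mathbb E\exp(\sum_i a_i\epsilon_{j,i})\le\exp(\sum_i a_i^2/2)$ for all real $a_i$.

We write $\psi(A)$ for the sum of $\psi$ over the arms of $A$. All lower bounds use independent standard Gaussian noise and finitely many features. We take measurability for granted; it is automatic when $\Omega$ is countable.

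### 3.2 Relationship with Existing Settings

The original model has $m=n$. Taking $L=1$ gives the stochastic contextual combinatorial semi-bandit. Taking $L=m=1$ gives the ordinary contextual bandit, possibly with an option to skip.

### 3.3 Cryo-EM Data Collection

In the microscope model of Wei et al. (2024), the arms are the holes of a patch and any subset may be imaged. The latency is
$$l_j(A)=t_j+T_{\rm mov}\mathbf 1\{A\ne\emptyset\}+T_{\rm exp}|A|,\tag{1}$$
whose terms account for viewing the patch, moving the stage and taking exposures.

## 4 The Price of Latency

### 4.1 Optimal Average Reward and Regret

For a *price of time* $\Gamma$, define
$$u_j(\Gamma,A)=\psi_*(A)-\Gamma l_j(A),\qquad v_j(\Gamma)=\max_{A\in\mathbb A_j}u_j(\Gamma,A),\qquad V(\Gamma)=\mathbb E\,v_j(\Gamma).$$
Theorem 1 of Wei et al. (2024) states that the optimal long-run reward rate $\Gamma^*\in[-n,n]$ is the unique root of $V$. Since $V$ has slope at most $-1$,
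$$\Gamma^*\text{ lies between }\Gamma\text{ and }\Gamma+V(\Gamma)\quad\text{for every }\Gamma.\tag{2}$$

Let $T\ge2$ be an integer, and let $K$ be the first round that ends after time $T$. The regret of a policy $\pi$ is
$$R_T^\pi=T\Gamma^*-\mathbb E\sum_{j<K}\psi_*(A_j).$$
The *gap* of round $j$ at price $\Gamma$ is $e_j(\Gamma)=v_j(\Gamma)-u_j(\Gamma,A_j)\ge0$.

**Lemma 1.** *Every policy satisfies $R_T^\pi\ge\mathbb E\sum_{j\le K}e_j(\Gamma^*)-2nL$. If $L=1$, then $R_T^\pi=\mathbb E\sum_{j\le T}e_j(\Gamma^*)$.*

*Proof.* The index $K$ is a bounded stopping time, so Wald's identity gives $\mathbb E\sum_{j\le K}v_j(\Gamma^*)=0$. Hence
$$R_T^\pi-\mathbb E\sum_{j\le K}e_j(\Gamma^*)=\mathbb E\Big[\psi_*(A_K)-\Gamma^*\Big(\sum_{j\le K}l_j(A_j)-T\Big)\Big]\ge-n-nL.$$
If $L=1$, exactly $T$ rounds are completed and $\Gamma^*=\mathbb E\max_A\psi_*(A)$. ∎

### 4.2 Minimax Regret

Let $\mathfrak R_T(\mathcal F,L)$ be the minimax regret when the learner knows $\mathcal F,n,m,L$ and $T$. We study
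$$\mathcal W_T(R,L)=\sup\{\mathfrak R_T(\mathcal F,L):\ \mathfrak R_T(\mathcal F,1)\le R\}.$$
A class is *star-shaped* if for some $\psi_0$ it contains $\psi_0+\lambda(\psi-\psi_0)$ whenever $\psi\in\mathcal F$ and $\lambda\in[0,1]$. Examples include convex classes, sparse linear models, and neural networks whose output layer may be scaled down. Let $\mathcal W^{\rm star}_T$ be the supremum restricted to such classes. Set
$$h=\min\{m,\lfloor n/2\rfloor\},\qquad\alpha=\frac{h+1}{2h+1}.$$
Unless stated otherwise, constants $c,C>0$ depend only on $n$. A tilde hides powers of $\log T$.

**Theorem 2.** *For $T\ge T_0(n)$ and $R,L\in[1,T]$,*
$$\mathcal W^{\rm star}_T(R,L)=\tilde\Theta\Big(R+\min\big\{(L-1)T,\ T^\alpha+\sqrt{LT}\big\}\Big).$$
*Convex classes attain the lower bound with no logarithmic loss.*

**Theorem 3.** *For $T\ge T_0(n)$, $R\in[1,T]$ and $L\in[2,T]$,*
$$\mathcal W_T(R,L)=\tilde O\big(\sqrt{RT}+T^\alpha+\sqrt{LT}\big).$$
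*If $h=1$, that is, if $m=1$ or $n\le3$, this bound is tight up to logarithmic factors.*

**Remark 1.** For $m=n$, the exponent $\alpha$ is $2/3$ with two or three arms, $3/5$ with four or five, and $4/7$ with six or seven. It arises as follows. When rewards are nearly equal and positive, a unit-latency learner only compares sums of at most $h$ rewards. Among $D$ numbers, such sums can stay $\Delta$ apart only while $D\lesssim\Delta^{-1/h}$. Up to that size, errors of order $\Delta$ need not affect any decision. Latency can turn these comparisons into near-ties, at a cost of $\min\{\Delta T,D/\Delta\}$. Maximizing over $\Delta$ gives $T^\alpha$.

## 5 A Price Search Algorithm

### 5.1 A Generic Algorithm Framework

A *selection rule* chooses $A_j$ given a price $\Gamma_j\in[-n,n]$ that depends only on earlier rounds. We call it *$B$-accurate* if, for every way of setting the prices, $\sum_{j\le T}e_j(\Gamma_j)\le B$ with probability at least $1-1/T$. Algorithm 1 uses such a rule to locate $\Gamma^*$ by bisection.

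> **Algorithm 1: Price search with threshold $Z$**
>
> **Initialization:** $[a,b]=[-n,n]$.
>
> **For** each of $\lceil4\log T\rceil$ phases:
> 1. Set $w=b-a$ and $\Gamma=(a+b)/2$.
> 2. Run the selection rule at price $\Gamma$. Let $t$ be the time spent in this phase, and let $Y$ be the reward observed in this phase minus $\Gamma t$. Stop after the first round at which $Y<-Z$ or $t\ge8Z/w$.
> 3. If $Y<-Z$, set $b=\Gamma$. Otherwise set $a=\Gamma-w/4$.
>
> **Afterwards**, run the selection rule at price $a$.

Let $\Lambda=\log(nT)$ and assume $L\le T$. The constants in Lemma 4 and Theorem 5 are absolute.

**Lemma 4.** *With a $B$-accurate rule and $Z=B+Cn\Lambda\sqrt{LT}$, Algorithm 1 has regret $O(\Lambda Z)$.*

### 5.2 Worst-case Regret Analysis

#### 5.2.1 Regret Upper Bound with General $\mathcal F$

**Definition 1.** The class $\mathcal F$ *tightly shatters* $x_1,\dots,x_D$ at scale $\Delta$ if there are levels $s_1,\dots,s_D$ such that, for every $\sigma\in\{\pm1\}^D$, some $\psi\in\mathcal F$ satisfies
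$$\Delta\le\sigma_i(\psi(x_i)-s_i)\le14\Delta\quad\text{for all }i.$$
Let $D(\Delta)$ be the supremum of such $D$, and let
$$\Phi_T(\mathcal F)=\sup_{\Delta>0}\min\big\{\Delta T,\sqrt{T\,D(\Delta)}\big\}.$$

This is fat-shattering with an upper limit on the margin. The limit controls how much one observation can reveal. Note that $D(\Delta)=0$ for $\Delta>1$.

**Theorem 5.** *Every class satisfies $\mathfrak R_T(\mathcal F,L)\le Cn\Lambda^3\big(\Phi_T(\mathcal F)+\sqrt{LT}\big)$.*

**Remark 2.** Let $N$ be the sup-norm covering number of $\mathcal F$ at scale $1/T$. Then $D(\Delta)\le\log_2N$ for $\Delta>1/T$, so the regret is $\tilde O(\sqrt{T\log N}+\sqrt{LT})$. For fixed $n$, Theorem 4 of Wei et al. (2024) gives $\tilde O(L^{3/2}\sqrt{d_ET\log N}+L^2\sqrt T)$. Our algorithm uses the horizon and enumerates a cover, so we make no claim about its running time.

#### 5.2.2 Comparison with Unit Latency

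A sufficiently large shattered set makes a class hard even without latency.

**Lemma 6.** *If $D(\Delta)\ge8h\Delta^{-1/h}$, then $\mathfrak R_T(\mathcal F,1)\ge c\min\{\Delta T,D(\Delta)/\Delta\}$.*

**Corollary 7.** *Let $R=\mathfrak R_T(\mathcal F,1)$. Then $\Phi_T(\mathcal F)\le C(\sqrt{RT}+T^\alpha)$. If $\mathcal F$ is star-shaped, then $\Phi_T(\mathcal F)\le C(R+T^\alpha)$.*

## 6 Lower Bound Examples

### 6.1 Classes with Zero Regret under Unit Latency

Call $\mathcal F$ *trivial* if $\mathfrak R_T(\mathcal F,1)=0$ for every $T$.

**Theorem 8.**

1. *For every $T$ and $L>1$, some trivial convex class satisfies $\mathfrak R_T(\mathcal F,L)\ge c\min\{(L-1)T,T^\alpha\}-4n$.*
2. *Some trivial convex class, independent of $T$, satisfies $\limsup_{T\to\infty}\log\mathfrak R_T(\mathcal F,2)/\log T=\alpha$.*
3. *For $m=1$, the class of nondecreasing functions from $[0,1]$ to $[0,1]$ is trivial and has $\mathfrak R_T(\mathcal F,2)=\tilde\Theta(T^{2/3})$.*

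### 6.2 A Cryo-EM Example

**Theorem 9.** *Let $m=n$. There are $T_{\rm mov},T_{\rm exp}>0$, depending only on $n$, with the following property. For every $T$ there are a trivial convex class $\mathcal F$ and a distribution $P_{\rm env}$ such that:*

1. *all subsets are allowed, and the latency is (1) with $t_j=1$ and takes values in $[1,2]$;*
2. *every policy, even one that knows $P_{\rm env}$, has regret at least $cT^\alpha-4n$ for some $\psi_*\in\mathcal F$.*

**Remark 3.** In this example the learner knows in advance which of any two selections within a patch has the larger mean reward. All of the lower bound comes from deciding whether a patch is worth moving the stage.

### 6.3 Non-convex Classes and Long Latencies

**Theorem 10.** *Let $h=1$ and let $1\le G\le T/2$ be an integer. Some finite class satisfies $\mathfrak R_T(\mathcal F,1)\le CG\log T$ and $\mathfrak R_T(\mathcal F,2)\ge c\sqrt{GT}-4n$.*

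**Lemma 11.** *Some class with a single function satisfies $\mathfrak R_T(\mathcal F,L)\ge c\sqrt{LT}$ for all $T\ge T_0(n)$ and $L\in[2,T]$.*

## 7 Conclusion

The guarantee of COAF can be improved for general classes, but it cannot be brought within $\tilde O(\sqrt T)$ of the unit-latency minimax regret. For star-shaped classes and a fixed $L>1$, the worst-case additive price is $T^{(h+1)/(2h+1)}$, up to logarithmic factors. For arbitrary classes and single-arm selection, latency can also raise regret $R$ to $\sqrt{RT}$. We have not determined whether this last term is necessary when $h\ge2$, nor the price for arbitrary classes as $L\to1$.

## A Regret Analysis for Price Search

Constants in this appendix are absolute. At most $T$ rounds finish by time $T$, so for the analysis we let the algorithm run for exactly $T$ rounds.

### A.1 Proof of Lemma 4

**Step 1: Concentration.** The variables $v_j(\Gamma^*)$ are IID with mean zero. They lie in $[-2nL,n]$ if $\Gamma^*\ge0$ and in $[-n,2nL]$ otherwise, so their variance is at most $2n^2L$. Let $\xi_j=\sum_{i\in A_j}\epsilon_{j,i}$.

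By Bernstein's inequality, Assumption 2 and a union bound, with probability at least $1-2/T$ every interval $J\subseteq[T]$ satisfies
$$\sum_{j\le T}e_j(\Gamma_j)+\Big|\sum_{j\in J}v_j(\Gamma^*)\Big|+\Big|\sum_{j\in J}\xi_j\Big|\le Z.\tag{3}$$
Failure of (3) contributes at most $2nT\cdot2/T=4n$ to the regret. Assume (3) from now on, and note that $Z\ge2nL$.

**Step 2: The interval contains $\Gamma^*$.** Let $J$ be an initial segment of a phase with price $\Gamma$, and let $t$ be its duration. Put $U=\sum_Ju_j(\Gamma,A_j)$, so that $Y=U+\sum_J\xi_j$.

If $\Gamma\le\Gamma^*$, then $v_j(\Gamma)\ge v_j(\Gamma^*)$, and (3) gives
$$\min\{U,Y\}\ge-Z.\tag{4}$$
Thus $Y<-Z$ implies $\Gamma^*<\Gamma$.

For any $\Gamma$ we have $u_j(\Gamma,A_j)\le v_j(\Gamma^*)+(\Gamma^*-\Gamma)l_j(A_j)$, so $Y\le Z+(\Gamma^*-\Gamma)t$. Thus $Y\ge-Z$ and $t\ge8Z/w$ imply $\Gamma^*\ge\Gamma-w/4$.

Both updates therefore keep $\Gamma^*\in[a,b]$. Each multiplies the width by at most $3/4$, so the final width is at most $2n/T$.

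**Step 3: Regret.** The segment $J$ contributes $(\Gamma^*-\Gamma)t-U$ to the regret. Before the last round of a search phase we have $t<8Z/w$ and $U\ge-2Z$, so the contribution is at most $6Z$. The last round adds at most $2nL\le Z$.

By (4), the rounds completed at the final price contribute at most $2n+Z$. The unfinished round contributes at most $nL$. Summing over the $O(\Lambda)$ phases proves the lemma. ∎

### A.2 An Entropy Bound

Let $X$ be a set of at most $M$ features. A family is *$r$-separated* on $X$ if any two members differ by more than $r$ somewhere on $X$.

**Lemma 12.** *Let $\mathcal G\subseteq\mathcal F$ be $4\Delta$-separated on $X$, with every member within $8\Delta$ of a function $g_0$ on $X$. Then*
$$\log|\mathcal G|\le\big(D(\Delta)\log_2(8M)+1\big)\log(21M).$$

*Proof.* A *cut* is a pair $(x,s)$ with $x\in X$ and $s\in g_0(x)+2\Delta\{-3,\dots,3\}$. There are at most $7M$ cuts. A function $g$ is *above* the cut if $g(x)\ge s+\Delta$ and *below* it if $g(x)\le s-\Delta$.

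Any two members of $\mathcal G$ lie on opposite sides of some cut. Indeed, if $g(x)-g'(x)>4\Delta$, then $[g'(x)+\Delta,\,g(x)-\Delta]$ has length greater than $2\Delta$ and lies within $7\Delta$ of $g_0(x)$.

A subfamily *shatters* a set of cuts if it realizes every above/below pattern on them. Such cuts have distinct features, and $|g(x)-s|\le14\Delta$ for all $g\in\mathcal G$. A shattered set thus has at most $D(\Delta)$ cuts, so there are at most $(8M)^{D(\Delta)}$ shattered sets.

We claim that every subfamily of size $N\ge(21M)^k$ shatters at least $2^k$ sets, counting the empty set. This is clear for $k=0$. For $k\ge1$, form at least $N/3$ disjoint pairs. Some cut splits at least $(21M)^{k-1}$ of them. By induction, the upper members and the lower members each shatter at least $2^{k-1}$ sets, none containing this cut. A set shattered by both is still shattered by their union after the cut is added. This gives at least $2^k$ sets.

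Taking $k=\lfloor D(\Delta)\log_2(8M)\rfloor+1$ shows that $|\mathcal G|<(21M)^k$. ∎

### A.3 Proof of Theorem 5

By Lemma 4, it suffices to construct a $B$-accurate rule with $B=Cn\Lambda^2(\Phi_T(\mathcal F)+\sqrt{LT})$.

**Step 1: Covers.** Put $\phi=\Phi_T(\mathcal F)+\sqrt T$, $\varepsilon=8\phi/T$ and $M=2nT$. For $\Delta\ge\varepsilon/4$ we have $\Delta T>\phi$, so the definition of $\Phi_T$ gives $D(\Delta)\le\phi^2/T$.

Fix at most $M$ features, and let $N(r)$ be the largest size of an $r$-separated subset of $\mathcal F$ on them. A maximal $8\Delta$-separated set is an $8\Delta$-cover, so Lemma 12 bounds $\log N(4\Delta)-\log N(8\Delta)$. Also $N(r)=1$ for $r\ge2$. Summing over $\Delta=\varepsilon/4,\varepsilon/2,\dots$ gives
$$\log N(\varepsilon)\le H:=C\Lambda^3\phi^2/T.$$

**Step 2: The rule.** Play round 1 arbitrarily. For $k=1,2,4,\dots$, epoch $k$ consists of rounds $k+1,\dots,\min\{2k,T\}$. At its start, choose a maximal $\varepsilon$-separated set $\mathcal G\subseteq\mathcal F$ on all features of rounds $1,\dots,k$.

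Let $\eta=1/(4n)$. In round $j$, give each $g\in\mathcal G$ a probability $\nu_j(g)$ proportional to $\exp(-\eta\sum(g(x)-y)^2)$, where the sum runs over the earlier observations of the epoch. Set $\hat\psi_j=\sum_g\nu_j(g)\,g$.

For a distribution $p$ on $\mathbb A_j$, let $p_i=\sum_{A\ni i}p(A)$. Draw $A_j$ from a maximizer of
$$\sum_Ap(A)\big(\hat\psi_j(A)-\Gamma_jl_j(A)\big)+\frac1\gamma\sum_i\log p_i.\tag{5}$$
Here $i$ ranges over the arms that belong to some action, and $\gamma>0$ is chosen below. For this maximizer, write $d_i=\psi_*(x_{j,i})-\hat\psi_j(x_{j,i})$ and $\mathrm{err}_j=\sum_ip_id_i^2$.

**Step 3: Approximation on new rounds.** Let $\delta=1/(4T^2)$. At the start of epoch $k$, fix $g^*\in\mathcal G$ within $\varepsilon$ of $\psi_*$ on the first $k$ rounds. Call a round *$r$-bad* for $g$ if $|g-\psi_*|>r$ at one of its features. We claim that, with probability at least $1-\delta$, at most $b=(H+\log(1/\delta))/\log2$ of rounds $k+1,\dots,2k$ are $3\varepsilon$-bad for $g^*$.

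Condition on the unordered pairs $\{z_j,z_{j+k}\}$ for $j\le k$, and fix an $\varepsilon$-cover of size at most $e^H$ on their features. If the claim fails, some member of this cover has no $2\varepsilon$-bad round in the first half and more than $b$ in the second. For a fixed member, this has probability at most $2^{-b}$ over the orderings of the pairs. A union bound proves the claim.

Let $S_j(g)=\sum_{i\in A_j}(g-\psi_*)^2(x_{j,i})\le4n$. On the event of the claim, the sum over the epoch satisfies
$$\sum_jS_j(g^*)\le9n\varepsilon^2k+4nb.\tag{6}$$

**Step 4: Prediction error.** Define
$$\lambda_j(g)=\sum_{i\in A_j}\big[(g(x_{j,i})-y_{j,i})^2-\epsilon_{j,i}^2\big].$$
Given the past, $z_j$ and $A_j$, Assumption 2 yields $\mathbb Ee^{\pm\eta\lambda_j(g)}\le e^{(\pm\eta+2\eta^2)S_j(g)}$. Since $\eta\le1/4$ and $\eta S_j(g)\le1$,
$$\mathbb Ee^{-\eta\lambda_j(g)}\le1-\eta S_j(g)/4,\qquad\mathbb Ee^{\eta\lambda_j(g)}\le e^{2\eta S_j(g)}.$$
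By Jensen's inequality, the average of $S_j(g)$ over $g\sim\nu_j$ and $A_j\sim p$ is at least $\mathrm{err}_j$. Within the epoch, both
$$e^{\eta\sum_j\mathrm{err}_j/4}\,\frac1{|\mathcal G|}\sum_{g\in\mathcal G}e^{-\eta\sum_j\lambda_j(g)}\qquad\text{and}\qquad e^{\eta\sum_j(\lambda_j(g^*)-2S_j(g^*))}$$
are therefore supermartingales starting at 1. With probability at least $1-2\delta$, both end at most $1/\delta$. Keeping only the term $g^*$ in the first and multiplying by the second gives
$$\sum_j\mathrm{err}_j\le16n\big(H+2\log(1/\delta)\big)+8\sum_jS_j(g^*).$$
We insert (6) and sum over the $O(\Lambda)$ epochs to obtain
$$\sum_{j=2}^T\mathrm{err}_j\le Q:=Cn\Lambda^4\phi^2/T.$$

**Step 5: Gaps.** Let $A^*$ maximize $u_j(\Gamma_j,\cdot)$, and write $\hat u(A)=\hat\psi_j(A)-\Gamma_jl_j(A)$. At the maximizer, the derivative of (5) toward the point mass at $A^*$ is nonpositive. Hence
$$\hat u(A^*)-\mathbb E_p\hat u\le\frac n\gamma-\sum_{i\in A^*}\frac1{\gamma p_i}.$$
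Two applications of the AM–GM inequality now give
$$\mathbb E_p\,e_j(\Gamma_j)\le\frac n\gamma+\sum_{i\in A^*}\Big(d_i-\frac1{\gamma p_i}\Big)-\sum_ip_id_i\le\frac{2n}\gamma+\frac\gamma2\,\mathrm{err}_j.$$
With $\gamma=2\sqrt{nT/Q}$, these conditional means sum to at most $2\sqrt{nTQ}\le Cn\Lambda^2\phi$.

Each gap lies in $[0,3nL]$, and $\mathbb Ee^X\le e^{2\mathbb EX}$ for $X\in[0,1]$. So, with probability at least $1-\delta$, the gaps sum to at most twice their conditional means plus $3nL\log(1/\delta)$. Round 1 adds at most $3nL$. The total failure probability is at most $4T\delta=1/T$. Since $L\le\sqrt{LT}$, the rule is $B$-accurate. ∎

## B Supporting Lemmas for Lower Bounds

### B.1 Guessing Signs

The following is a standard information argument in the style of Assouad's lemma.

**Lemma 13.** *Consider problems indexed by $\tau\in\{\pm1\}^G$ with these properties.*

1. *Distinct decision sets $z^1,\dots,z^G$ each have probability at least $1/(2G)$ in every problem.*
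2. *The actions of $z^g$ carry fixed labels $\pm1$. In problem $\tau$, those labeled $-\tau_g$ have gap at least $\Delta$ at the optimal price of that problem.*
3. *There is a reference problem such that, for every $\tau$ and every action rule, the KL divergence of one round under $\tau$ from one round under the reference is at most $\kappa$.*

*Then, for uniform $\tau$ and any policy, $\mathbb P(e_j(\Gamma^*)\ge\Delta)\ge1/8$ whenever $j\le1+G/(8\kappa)$. If all latencies are at most 2, some problem has regret at least*
$$\frac\Delta{64}\min\{T,G/\kappa\}-4n.\tag{7}$$
*If all latencies equal 1, the term $-4n$ may be dropped.*

*Proof.* By the chain rule, the mutual information between $\tau$ and the first $j-1$ rounds is at most $(j-1)\kappa\le G/8$. Let $\hat\tau_g$ be the label of the action that the policy would take on $z^g$ in round $j$, and let $r_g=\mathbb P(\hat\tau_g\ne\tau_g)$.

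The signs are independent, so Fano's and Pinsker's inequalities give
$$\sum_g2(1/2-r_g)^2\le\sum_gI(\tau_g;\hat\tau_g)\le G/8.$$
Hence the average of the $r_g$ is at least $1/4$. Given $\tau$, the decision set $z_j$ is independent of the past, so a wrong label is played with probability at least $\sum_gr_g/(2G)\ge1/8$. The remaining claims follow from Lemma 1, since $K>T/2$ when latencies are at most 2. ∎

### B.2 Finding Near-ties

**Lemma 14.** *Let $s_1,\dots,s_D\in[-1,1]$, $0<\theta\le1$ and $D\ge8h\theta^{-1/h}$. There are $G\ge D/(4h)$ pairs $(A_g^+,A_g^-)$ of subsets of $[D]$, with all $2G$ sets disjoint, such that*
$$1\le|A_g^+|=|A_g^-|\le h,\qquad0\le\sum_{i\in A_g^+}s_i-\sum_{i\in A_g^-}s_i\le\theta.$$

*Proof.* While at least $D/2$ indices are unused, they have at least $(D/2h)^h\ge4^h/\theta>2h/\theta+1$ subsets of size $h$. The sums of these subsets lie in $[-h,h]$, so two of them are within $\theta$. Removing their common elements gives a new pair. Each step uses at most $2h$ indices. ∎

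### B.3 Proofs of Lemma 6 and Corollary 7

*Proof of Lemma 6.* Take a tightly shattered set of finite size $D\ge8h\Delta^{-1/h}$. Its levels lie in $[-1,1]$, and we apply Lemma 14 to them with $\theta=\Delta$. Let $z^g$ offer the two actions $A_g^+$ and $A_g^-$ with unit latency, and let $P_{\rm env}$ be uniform on these decision sets. This is allowed because $2h\le n$ and $h\le m$.

Choose $\psi_\tau\in\mathcal F$ with sign $\tau_g$ on $A_g^+$ and sign $-\tau_g$ on $A_g^-$. Then
$$\tau_g\big(\psi_\tau(A_g^+)-\psi_\tau(A_g^-)\big)\ge2\Delta-\Delta=\Delta.$$
Taking the levels as reference means gives $\kappa=h(14\Delta)^2/2$. Lemma 13 yields regret at least $c\min\{\Delta T,D/\Delta\}$. Finally, take $D=D(\Delta)$, or let $D\to\infty$ if $D(\Delta)$ is infinite. ∎

*Proof of Corollary 7.* Fix $\Delta\le1$ with $D(\Delta)\ge1$, and let $f(\Delta)=\min\{\Delta T,\sqrt{TD(\Delta)}\}$.

*Case 1:* $D(\Delta)<8h\Delta^{-1/h}$. Then $f(\Delta)\le\sqrt{8h}\,T^\alpha$. To see this, use the first term of the minimum if $\Delta\le T^{-h/(2h+1)}$ and the second otherwise.

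*Case 2:* $D(\Delta)\ge8h\Delta^{-1/h}$. Lemma 6 gives
$$f(\Delta)^2=T\Delta\min\{\Delta T,D(\Delta)/\Delta\}\le CTR.$$

This proves the first claim. If $\mathcal F$ is star-shaped, shrinking both the functions and the levels toward $\psi_0$ shows that $D(\cdot)$ is nonincreasing. Put $\Delta'=f(\Delta)/T\le\Delta$. Then $D(\Delta')\ge D(\Delta)\ge\Delta'^2T$, so
$$f(\Delta)=f(\Delta')=\min\{\Delta'T,D(\Delta')/\Delta'\}.$$
At scale $\Delta'$, either Case 1 bounds this by $CT^\alpha$ or Lemma 6 bounds it by $CR$. ∎

## C Analysis of the Examples

### C.1 The Sidon Class

Bose and Chowla (1962) proved that, for every prime $q$ and $h\ge2$, there are $q$ residues modulo $q^h-1$ whose $h$-element multisets have distinct sums. Translate one residue to 0 and delete it. Padding multisets with zeros shows that the remaining set $S(q)\subseteq\{1,\dots,q^h-1\}$, of size $q-1$, has this property:
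$$\text{distinct multisets of at most }h\text{ elements of }S(q)\text{ have distinct sums.}\tag{8}$$
For $h=1$, take $S(q)=\{1,\dots,q-1\}$.

Given a finite or infinite sequence of primes $q_1,q_2,\dots$, set
$$\beta=\rho_0=\frac1{8n},\qquad\rho_k=\frac{\rho_{k-1}}{4nq_k^h},\qquad\Delta_k=\frac{\rho_k}{2n}.$$
The features are a symbol $\star$ and the pairs $(k,b)$ with $b\in S(q_k)$. We call $k$ the *layer*. Let $\bar\psi(\star)=1$ and $\bar\psi(k,b)=\beta+\rho_kb$. The *Sidon class* consists of all $\psi$ with $\psi(\star)=1$ and $|\psi-\bar\psi|\le\Delta_k$ on layer $k$. It is convex, and its members satisfy
$$0<\psi(k,b)-\beta\le\rho_{k-1}/(4n).\tag{9}$$

**Lemma 15.** *The Sidon class is trivial.*

*Proof.* We show that, for any two actions $A,A'$ of a decision set, the sign of $\psi(A)-\psi(A')$ does not depend on $\psi$. Maximizing $\bar\psi(A)$ then has zero regret. Delete the common arms, so that $A$ and $A'$ are disjoint.

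*Case 1:* They contain different numbers of copies of $\star$. This decides the sign, because all other arms total at most $2n\beta<1$.

*Case 2:* Those numbers agree, but $|A|\ne|A'|$. The larger action is better, because by (9) the excesses over $\beta$ total at most $\beta/4$.

*Case 3:* Both counts agree. Then $|A|=|A'|\le h$. If the multisets of features coincide, the actions tie for every $\psi$. Otherwise, let $k$ be the first layer on which they differ. The terms $\beta$ and all earlier layers cancel. By (8), the terms $\rho_kb$ contribute a difference of at least $\rho_k$ in absolute value. The perturbations on layer $k$ total at most $n\Delta_k=\rho_k/2$, and later layers contribute at most $\rho_k/4$ by (9). Neither can change the sign. ∎

### C.2 Proof of Theorem 8

**Step 1: Hard problems on one layer.** Fix a layer with parameters $q,\rho,\Delta$, and let $C_1=16n^2(16h)^h$. Assume $q\ge q_0(n)$, where $q_0$ is large enough that $q\ge16h$ and $C_1\Delta\le1/2$.

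Apply Lemma 14 to the numbers $b/q^h$, $b\in S(q)$, with $\theta=(16h/q)^h$. This gives $G\ge cq$ disjoint pairs with
$$d_g:=\bar\psi(A_g^+)-\bar\psi(A_g^-)\in[0,(16h)^h\rho].$$
Let $\Gamma_0\ge\beta$ be the average of the values $\bar\psi(A_g^-)$. Decision set $z^g$ offers $A_g^-$ with latency 1 and $A_g^+$ with latency $1+d_g/\Gamma_0\le1+C_1\Delta$. Let $P_{\rm env}$ be uniform on these sets.

Obtain $\psi_\tau$ from $\bar\psi$ by adding $\tau_g\Delta$ at one fixed feature of each $A_g^+$. Then
$$u(\Gamma,A_g^+)-u(\Gamma,A_g^-)=\tau_g\Delta-(\Gamma-\Gamma_0)d_g/\Gamma_0.$$
Since $u(\Gamma_0,A_g^-)$ averages to zero, we have $0\le V(\Gamma_0)\le\Delta$. By (2), $|\Gamma^*-\Gamma_0|\le\Delta$, so the wrong action has gap at least $\Delta/2$. Lemma 13, with reference $\bar\psi$ and $\kappa=\Delta^2/2$, gives
$$\mathfrak R_T(\mathcal F,1+C_1\Delta)\ge c\min\{\Delta T,q/\Delta\}-4n.\tag{10}$$

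**Step 2: Part 1.** Use a single layer, so that $\Delta=q^{-h}/(64n^3)$. By Bertrand's postulate, choose a prime $q\in[q_*,2q_*]$, where
$$q_*=\max\big\{q_0,\ T^{1/(2h+1)},\ (C_1/(L-1))^{1/h}\big\}.$$
Then $1+C_1\Delta\le L$, $q/\Delta\ge\Delta T$, and $\Delta\ge c\min\{L-1,T^{-h/(2h+1)}\}$. The claim follows from (10).

**Step 3: Part 2.** Use infinitely many layers with $q_k\ge\max\{q_0,\rho_{k-1}^{-k}\}$. Then $q_k\to\infty$ and $\Delta_k=q_k^{-h-o(1)}$. At $T_k=\lceil q_k/\Delta_k^2\rceil$, the bound (10) is $T_k^{\alpha-o(1)}$. Theorem 5 and Corollary 7 give the matching upper exponent.

**Step 4: Part 3.** The monotone class is convex. It is trivial because selecting the available arm with the largest feature is always optimal. For $h=1$, place feature $b$ of the single-layer Sidon class at $b/q$, and place $\star$ at 1. Every member is then increasing and extends to a nondecreasing function from $[0,1]$ to $[0,1]$. Part 1 gives the lower bound, and Theorem 5 with Corollary 7 gives the upper bound. ∎

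### C.3 Proof of Theorem 9

Use the single-layer class of Section C.2 with $L=2$. Note that $n/2<h+1\le n$.

**Step 1: Patches.** The set $S(q)$ has $\binom{q-1}{h+1}$ subsets of size $h+1$, and their sums take at most $(h+1)q^h$ values. Hence $G\ge cq$ of them share one sum. These subsets are disjoint, since deleting a common element from two of them would contradict (8).

Call them patches, and let $\Gamma_0\in[1/16,1/4]$ be their common value under $\bar\psi$. Obtain $\psi_\tau$ by adding $\tau_g\Delta$ at one fixed feature of patch $g$.

**Step 2: Latency.** Set $T_{\rm exp}=\beta$ and $T_{\rm mov}=1-(h+1)\beta$. Skipping a patch takes time 1, and imaging all of it takes time 2. Every arm has mean at least $\beta$, so at any price $\Gamma\le1$ the full patch is the best nonempty action. Moreover,
$$u(\Gamma,\text{patch }g)-u(\Gamma,\emptyset)=\tau_g\Delta-(\Gamma-\Gamma_0).\tag{11}$$

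**Step 3: Fixing the price.** Add a decision set whose only arm is $\star$. Its value at price $\Gamma_0$ is
$$v_\star=1-\Gamma_0(1+T_{\rm mov}+T_{\rm exp})\ge1/2.$$
Give it the probability $p$ that solves $pv_\star=(1-p)(\Gamma_0-\Delta/2)$. Then $p\le1/3$. Spread the remaining probability uniformly over the patches. This distribution does not depend on $\tau$.

If $f$ is the fraction of positive signs in $\tau$, then $V(\Gamma_0)=(1-p)(f-1/2)\Delta$. By (2), $|\Gamma^*-\Gamma_0|\le\Delta/2$.

Label $\emptyset$ by $-1$ and every nonempty action by $+1$. By (11), a wrong label has gap at least $\Delta/2$. Lemma 13 with $\kappa=\Delta^2/2$ gives regret at least $c\min\{\Delta T,q/\Delta\}-4n\ge c'T^\alpha-4n$. ∎

### C.4 Proof of Theorem 10

Let $N=\lfloor T/2\rfloor$ and $k=\lfloor\sqrt{N/G}\rfloor$. The features are $\star$ and $G$ blocks of size $k$, at most $T$ in total. Each function of the class equals 1 at $\star$ and at no more than one feature per block. It equals $3/4$ elsewhere. Call the features of mean 1 *spikes*.

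**Step 1: Unit latency.** Declare a feature *certified* once the sum of $y-7/8$ over its observations reaches $8\log T$. For a non-spike, the exponential of one quarter of this sum is a supermartingale. By Ville's inequality, it is ever certified with probability at most $T^{-2}$.

For a spike with $r$ observations, $\exp(-\frac18\sum\epsilon-r/128)$ is a supermartingale. So, except with probability $T^{-2}$, its sum always exceeds $r/16-16\log T$. Thus, with probability at least $1-1/T$, only spikes are certified, and each is certified once it has $384\log T$ observations.

Since $m=1$ or $n\le3$, every optimal action has maximum size. There are at most $n$ actions of maximum size, and any two differ by exchanging one arm. Among them, call those with the most certified arms *candidates*. The policy selects a candidate uniformly at random.

Suppose that only spikes are certified and no candidate contains an uncertified spike. Then all candidates have equal value. Every other action of maximum size replaces a certified arm of a candidate, so it is no better. The round therefore has no regret.

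If some candidate does contain an uncertified spike, the policy observes one with probability at least $1/n$. There are at most $G+1$ spikes, so the expected number of such rounds is at most $CG\log T$. The failure event adds $O(1)$ to the regret. This proves the upper bound.

**Step 2: Latency.** Each round offers a uniformly random block feature $x$ with latency 1, or $\star$ with latency $8/7$. Then $7/8\le\Gamma^*\le1$, and
$$u(\Gamma^*,x)-u(\Gamma^*,\star)=\psi_*(x)-1+\Gamma^*/7.$$
Selecting a non-spike or declining a spike therefore has gap at least $1/10$.

Independently for each block, place no spike with probability $1/2$, and otherwise place one uniformly. Fix a block and condition on the others. Let $M_x$ count the offers of $x$ in the first $N$ rounds, and let $E_x$ be the event that none of them is accepted.

On $E_x$, the history has the same law whether the spike is at $x$ or the block has no spike. Write $\mathbb E_0$ for expectation in the latter case. The expected total gap on this block is at least
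$$\frac1{20}\sum_x\mathbb E_0\Big[\mathbf 1_{E_x^c}+\frac{M_x}k\mathbf 1_{E_x}\Big]\ge\frac1{20}\sum_x\mathbb P(M_x\ge k)\ge\frac k{40}.$$
The last step holds because $M_x$ is binomial with mean at least the integer $k$. Summing over blocks and applying Lemma 1 gives regret at least $Gk/40-4n\ge c\sqrt{GT}-4n$. ∎

### C.5 Proof of Lemma 11

By monotonicity in $L$, we may assume $2\le L\le c_0T$ for a small constant $c_0\le1/4$. Let $\delta=\sqrt{L/T}$ and $\tau\in\{\pm1\}$.

With probability $p_\tau=(1+\tau\delta)/(L+1)\le1/2$, the only action is an arm of mean 0 and latency $L$. Otherwise, the learner chooses between an arm of mean $2/3$ with latency 1 and an arm of mean 1 with latency 2. These two arms tie at price $1/3$.

We have $V(1/3)=-\tau\delta/3$. The largest latency of a round has mean at most 4, so $V$ is 4-Lipschitz and $\tau(1/3-\Gamma^*)\ge\delta/12$. The better arm thus depends on $\tau$, and the other arm has gap at least $\delta/12$.

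Take reference probability $1/(L+1)$. Bounding KL divergence by $\chi^2$ divergence gives $\kappa=\delta^2/L=1/T$. For $j\le1+T/64$, Lemma 13 gives $\mathbb P(e_j(\Gamma^*)\ge\delta/12)\ge1/8$, and Markov's inequality gives $\mathbb P(K<j)\le1/16$. By Lemma 1, some $\tau$ has regret at least
$$\frac T{64}\cdot\frac1{16}\cdot\frac\delta{12}-2nL\ge c\sqrt{LT},$$
provided $c_0$ is small enough. ∎

## D Proofs of Theorems 2 and 3

**Step 1: Upper bounds.** Theorem 5 and Corollary 7 give the upper bound of Theorem 3. They also give $\tilde O(R+T^\alpha+\sqrt{LT})$ for star-shaped classes.

For the term $(L-1)T$, run a unit-latency policy for $T$ rounds while ignoring the latencies. Its benchmark is $\Gamma_1=\mathbb E\max_A\psi_*(A)$. Since $|V(\Gamma_1)|\le n(L-1)$, property (2) gives $\Gamma^*\le\Gamma_1+n(L-1)$. At most $(L-1)T+1$ of the $T$ rounds are unfinished at time $T$. Hence every class satisfies
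$$\mathfrak R_T(\mathcal F,L)\le\mathfrak R_T(\mathcal F,1)+2n(L-1)T+n.$$

**Step 2: Lower bound in Theorem 2.** Let $\Delta=R/(2nT)$, and consider the convex class of all functions from $\mathbb N$ to $[-\Delta,\Delta]$. Every policy has unit-latency regret at most $R$ on this class. Since $D(\Delta)=\infty$, Lemma 6 gives $\mathfrak R_T(\mathcal F,L)\ge\mathfrak R_T(\mathcal F,1)\ge cR$.

Theorem 8 supplies the term $\min\{(L-1)T,T^\alpha\}$, and its additive constant is absorbed because $R\ge1$. For $L\ge2$, Lemma 11 supplies $\sqrt{LT}$. For $L<2$, that term is at most $\sqrt2\,T^\alpha$. The largest of these lower bounds is at least a constant times the claimed expression.

**Step 3: Lower bound in Theorem 3.** Let $h=1$. Step 2 already gives $T^{2/3}+\sqrt{LT}$. Let $C\ge2$ be the constant of Theorem 10. If $R\ge C\log T$, that theorem with $G=\lfloor R/(C\log T)\rfloor$ gives $\Omega(\sqrt{RT/\log T})$. Otherwise $\sqrt{RT}=O(T^{2/3})$, which is already covered. ∎
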